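\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\W}{\mathcal{W}}
\newcommand{\HW}{\mathcal{HW}}
\newcommand{\IGW}{\mathcal{IGW}}
\newcommand{\Pac}{\mathcal{P}_{2}^{\mathrm{ac}}}
\newcommand{\Cl}{\mathcal{C}_{\alpha,L}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\proofpart}[2]{\par\medskip\noindent\emph{Part #1: #2.}\ }

\title{Knothe-Rosenblatt Meets Gromov-Wasserstein:\\ Triangular Limits and Sharp Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Hadamard-Wasserstein problem was introduced by \citet{bonet} as a separable substitute for Gromov-Wasserstein, whose optimal plans become triangular when the weights of the coordinates degenerate. We show that a triangular limit also holds for the inner-product Gromov-Wasserstein problem itself, for all absolutely continuous measures with finite second moments, possibly in different dimensions. In both problems the limits are Knothe-Rosenblatt maps with one orientation per coordinate, selected by a determinant rule which corrects the fibrewise rule of Bonet et al. We then prove a rate. If consecutive weights have ratio at most $\eps$, and the densities are $\alpha$-H\"older and positive on boxes, the $L^2$ error is $O(\eps^{\alpha^{d-1}/2})$, where $d$ is the dimension of the target. The same bound holds for the classical convergence of Brenier maps to the Knothe-Rosenblatt map. The exponent is optimal for all $\alpha$ and $d$ in the classical and Hadamard problems, and for Lipschitz densities in the Gromov-Wasserstein problem.
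\end{abstract}

\section{Introduction}

Optimal transport (OT) maps are hard to compute, whereas the triangular Knothe-Rosenblatt (KR) rearrangement only requires one-dimensional quantiles. \citet{cgs} connected the two: if each coordinate of the quadratic cost becomes negligible with respect to the previous one, the optimal maps converge to the KR map. Their theorem is qualitative, and so is its extension to moving marginals and soft constraints by \citet{soft}. Errors of the order of the ratio of the weights are known in two smooth settings. \citet{bonnotte} treats $C^\infty$ positive densities on the torus with the Nash-Moser theorem, and points out that domains with a boundary escape this approach. \citet{condsim} treat two blocks of Gaussian variables through closed forms. We are not aware of a rate for general densities of finite smoothness.

The Gromov-Wasserstein (GW) problem \citep{memoli} compares measures on different spaces and is quadratic in the plan. While extending to it the subspace detours of \citet{muzellec}, \citet{bonet} asked for a similar limit theorem. They set the usual GW losses aside because these do not split over the coordinates, and introduced the separable Hadamard-Wasserstein problem $\HW$. Their main theorem states that, for absolutely continuous measures with compact support, the optimal plans of the degenerate $\HW$ problem converge to an ``alternate'' KR coupling.

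In this work, we improve that theorem in three ways. First, we prove a triangular limit for the inner-product GW problem as well as for $\HW$, without compact supports, equal dimensions, or any assumption that optimal plans are maps. Second, we identify the limit: the monotonicity of each component has to be chosen once for all fibres, and the statement with a fibrewise choice is false. Third, we give a non-asymptotic rate with matching lower bounds, which also covers the theorem of \citet{cgs}. For Lipschitz densities the rate is $\sqrt\eps$ for all three problems and in every dimension.

\section{Background}

This section fixes the notation and describes the three problems. Throughout, $p\ge d\ge2$, and $\Pac(\R^p)$ is the set of absolutely continuous probability measures with finite second moment. We take $\mu\in\Pac(\R^p)$ and $\nu\in\Pac(\R^d)$, and write $\Pi(\mu,\nu)$ for their couplings. For $y\in\R^d$ we set $y_k=0$ when $k>d$. Given weights $\lambda\in(0,\infty)^p$, let
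\[
\langle x,x'\rangle_\lambda=\sum_k\lambda_kx_kx_k',\qquad \eps(\lambda)=\max_{k<p}\frac{\lambda_{k+1}}{\lambda_k}.
\]

\subsection{Classical optimal transport}

\paragraph{Weighted Kantorovich problem}
For $p=d$, consider
\begin{equation}\tag{$\W_\lambda$}
\min_{\gamma\in\Pi(\mu,\nu)}\int\sum_k\lambda_k(x_k-y_k)^2\dd\gamma(x,y),
\end{equation}
which amounts to maximizing $\int\langle x,y\rangle_\lambda\dd\gamma$. By the theorem of \citet{brenier}, applied after rescaling the axes, the solution is unique and is induced by a map $T$. This map is invertible almost everywhere, and $T^{-1}$ is optimal from $\nu$ to $\mu$. We also use Kantorovich duality, the gluing lemma, the cyclical monotonicity of the support of an optimal plan, and the fact that the monotone coupling is the unique solution in dimension one \citep{santambrogio}.

\paragraph{Knothe-Rosenblatt rearrangement}
Write $x_{<k}=(x_1,\dots,x_{k-1})$ and $x_{\le k}=(x_1,\dots,x_k)$, and let $\mu^{<k}$, $\mu^{\le k}$ be their laws under $\mu$. Let $\mu_k(\cdot|a)$ be the law of $x_k$ given $x_{<k}=a$, with distribution function $F_k^\mu(a,\cdot)$ and quantile function $Q_k^\mu(a,\cdot)$. Under $\mu$, the rank $F^\mu_k(x_{\le k})$ is uniform on $[0,1]$ and independent of $x_{<k}$, and $x_k=Q_k^\mu(x_{<k},F_k^\mu(x_{\le k}))$ almost surely. The KR map is defined recursively by
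\[
K_k(x)=Q_k^\nu\big(K_{<k}(x),F_k^\mu(x_{\le k})\big),\qquad 1\le k\le d.
\]

\begin{theorem}[\citealp{cgs}, Theorem 2.1]\label{th:cgs}
Let $\mu,\nu\in\Pac(\R^d)$. The optimal map of $\W_\lambda$ tends to $K$ in $L^2(\mu)$ as $\eps(\lambda)\to0$.
\end{theorem}

\subsection{Gromov-Wasserstein and Hadamard-Wasserstein}

The weighted inner-product GW problem and the weighted Hadamard-Wasserstein problem are
\begin{gather}
\min_{\gamma\in\Pi(\mu,\nu)}\iint\big(\langle x,x'\rangle_\lambda-\langle y,y'\rangle_\lambda\big)^2\dd\gamma(x,y)\dd\gamma(x',y'),\tag{$\IGW_\lambda$}\\
\min_{\gamma\in\Pi(\mu,\nu)}\iint\sum_k\lambda_k(x_kx_k'-y_ky_k')^2\dd\gamma(x,y)\dd\gamma(x',y').\tag{$\HW_\lambda$}
\end{gather}
The regime $t\to0$ of \citet[Theorem 3]{bonet} is the regime $\eps(\lambda)\to0$ for $\HW_\lambda$ with $p=d$.

To handle both problems at once, let $M(\gamma)=\int xy^T\dd\gamma\in\R^{p\times d}$ and set
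\begin{align*}
&N(\gamma)=M(\gamma),&&w_k=\lambda_k&&\text{for }\IGW_\lambda,\\
&N_{ij}(\gamma)=M_{ij}(\gamma)\mathbf 1_{i=j},&&w_k=\sqrt{\lambda_k}&&\text{for }\HW_\lambda.
\end{align*}
After expanding the square, each problem consists in maximizing $\sum_{i,j}w_iw_jN_{ij}(\gamma)^2$. A maximizer exists, since $M$ is continuous on the weakly compact set $\Pi(\mu,\nu)$. If $\gamma$ is one, and $c_\gamma(x,y)=\sum_{i,j}w_iw_jN_{ij}(\gamma)x_iy_j$, then
\begin{equation}\label{eq:opt}
2\int c_\gamma\dd(\gamma'-\gamma)+\sum_{i,j}w_iw_j\big(N_{ij}(\gamma')-N_{ij}(\gamma)\big)^2\le0\qquad\text{for all }\gamma'\in\Pi(\mu,\nu).
\end{equation}
In particular $\gamma$ maximizes $\gamma'\mapsto\int c_\gamma\dd\gamma'$. This linearization is standard \citep{vayer,dumont}. We will also need the quadratic term of \eqref{eq:opt}.

\section{Triangular limits for $\IGW$ and $\HW$}

We first define the candidate limits. We then state the convergence theorem, and finally its quantitative form.

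\subsection{Motivations}

In dimension one, the two quadratic problems coincide and are solved by the increasing or by the decreasing rearrangement \citep[Theorem 4.2.4]{vayer}. It is tempting to make this choice separately on each fibre $\{x_{<k}=a\}$. However, $M_{kk}(\gamma)$ is an average over the fibres which is squared afterwards, so all the fibres should push it in the same direction. This suggests one sign per coordinate.

\begin{definition}[Signed KR maps]
Let $\rho_+(u)=u$ and $\rho_-(u)=1-u$. For $s\in\{+,-\}^d$, define $K^s:\R^p\to\R^d$ by
\[
K^s_k(x)=Q_k^\nu\big(K^s_{<k}(x),\rho_{s_k}(F_k^\mu(x_{\le k}))\big),\qquad 1\le k\le d,
\]
and let $\gamma^s=(Id,K^s)_\#\mu\in\Pi(\mu,\nu)$.
\end{definition}

We identify signs with $\pm1$. With $J_s=\mathrm{diag}(s)$, the map $J_sK^s$ is the KR map from $\mu^{\le d}$ to $(J_s)_\#\nu$. The maps $K^s$ are distinct in $L^2(\mu)$. Under $\gamma^s$, the vectors $x_{\le k}$ and $y_{\le k}$ are functions of each other for every $k\le d$.

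\begin{definition}[Admissible signs]
Let $D_k(s)$ be the $k$-th leading principal minor of $N(\gamma^s)$, which depends only on $s_1,\dots,s_k$. We call $s$ admissible if, for every $k$, flipping $s_k$ does not increase $|D_k(s)|$. The set of admissible signs is denoted by $\mathcal S$.
\end{definition}

Admissible signs are thus built greedily, by $d$ comparisons, and $\mathcal S$ is a single point unless a tie is met. For $\HW$, the sign $s_k$ maximizes $|\int x_kK_k^s\dd\mu|$. For $\IGW$, it maximizes $|\det(\int x_iK^s_j\dd\mu)_{i,j\le k}|$.

\subsection{Properties}

For inner-product GW, \citet[Theorem 4.2.3]{vayer} obtains an optimal map when $M(\gamma)$ has full rank, and \citet{dumont} show that some optimal plan is a map without this assumption. When both measures have densities, the rank assumption always holds.

\begin{proposition}\label{prop:maps}
For every $\lambda$ and every optimal plan $\gamma$ of $\IGW_\lambda$ or $\HW_\lambda$, the matrix $N(\gamma)$ has rank $d$ and $\gamma$ is induced by a map.
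\end{proposition}
\begin{proof}See Appendix \ref{app:maps}.\end{proof}

Hence nothing is lost by speaking of optimal maps.

\subsection{Limit of optimal transport plans}

\begin{theorem}\label{th:limit}
Let $\mu\in\Pac(\R^p)$ and $\nu\in\Pac(\R^d)$. Consider either $\IGW_\lambda$ or $\HW_\lambda$, with its set $\mathcal S$, and let $T_\lambda$ be any optimal map. Then
\[
\min_{s\in\mathcal S}\|T_\lambda-K^s\|_{L^2(\mu)}\longrightarrow0\qquad\text{as }\eps(\lambda)\to0 .
\]
In particular, if $\mathcal S=\{s\}$, then $T_\lambda\to K^s$ in $L^2(\mu)$ and the optimal plans converge weakly to $\gamma^s$.
\end{theorem}
\begin{proof}See Appendix \ref{app:limit}.\end{proof}

Separability is replaced by Gaussian elimination. We show that the pivots of $N(\gamma)$ stay away from zero. The cost $c_\gamma$ then becomes separable after changes of variables which are $O(\eps(\lambda))$-close to the identity.

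\subsection{Rate of convergence}

For $\alpha\in(0,1]$ and $L\ge1$, let $\Cl(\R^p)$ be the set of probability measures carried by a box $\Omega=I_1\times\dots\times I_p\subset[-L,L]^p$, with a density $f$ such that
\[
1/L\le f(x)\le L,\qquad |f(x)-f(x')|\le L|x-x'|^\alpha\qquad\text{for all }x,x'\in\Omega .
\]
Our main result is the following bound. It requires no relation between the successive ratios $\lambda_{k+1}/\lambda_k$.

\begin{theorem}\label{th:rate}
There is $C=C(p,\alpha,L)$ with the following property. Let $\mu\in\Cl(\R^p)$, $\nu\in\Cl(\R^d)$ and $\lambda\in(0,\infty)^p$. For every optimal map $T$ of $\IGW_\lambda$ or $\HW_\lambda$, there is $s\in\{+,-\}^d$ such that
\begin{equation}\label{eq:rate}
\|T-K^s\|_{L^2(\mu)}\le C\,\eps(\lambda)^{\alpha^{d-1}/2}.
\end{equation}
Moreover, $s\in\mathcal S$ once $\eps(\lambda)$ is below a threshold depending on $\mu$ and $\nu$. If $p=d$, the optimal map of $\W_\lambda$ satisfies \eqref{eq:rate} with $K$ in place of $K^s$.
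\end{theorem}
\begin{proof}See Appendix \ref{app:rate}.\end{proof}

The proof compares the optimal map in dimension $k$ with the optimal map in dimension $k-1$, and not directly with $K$. This avoids losing a square root at each coordinate. We have no regularity estimate for these intermediate maps, but an $L^1$ coercivity inequality, which needs none, turns out to be enough.

\begin{theorem}\label{th:sharp}
Let $p=d\ge2$ and $\lambda_k=\eps^{k-1}$.
\begin{enumerate}
\item For every $\alpha\in(0,1]$ there are $L,c>0$ such that, for every small enough $\eps$, some pair $\mu,\nu\in\Cl(\R^d)$ has the following properties. The only admissible sign for $\HW$ is $(+,\dots,+)$, and every optimal map $T$ of $\W_\lambda$ or $\HW_\lambda$ satisfies
\[
\|T-K\|_{L^2(\mu)}\ge\|T-K\|_{L^1(\mu)}\ge c\,\eps^{\alpha^{d-1}/2}.
\]
\item Let $\mu$ be uniform on $[0,1]\times[-\frac12,\frac12]^{d-1}$ and let $\nu$ be its translate by $20e_2$. For small enough $\eps$, every optimal map $T$ of $\IGW_\lambda$ satisfies $\min_s\|T-K^s\|_{L^2(\mu)}\ge\sqrt\eps/8$.
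\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app:sharp}.\end{proof}

\section{Illustrations}

\paragraph{Three different triangular maps}
Let $\mu$ be uniform on $([1,2]\times[-2,-1])\cup([2,3]\times[2,3])$ and let $\nu$ be uniform on $[1,3]\times[1,2]$. Since $D_1(s)=4+s_1/3$, both problems select $s_1=+$, that is $K_1^s(x)=x_1$. Then
\[
M(\gamma^s)=\begin{pmatrix}13/3&3\\2&3/4+s_2/12\end{pmatrix},\qquad \det M(\gamma^s)=-\frac{11}4+\frac{13}{36}s_2 .
\]
By Theorem \ref{th:limit}, the optimal maps converge to $K^{(+,+)}$ for $\HW$ and to $K^{(+,-)}$ for $\IGW$.

On a single fibre, the increasing and decreasing couplings give $x_2y_2$ the mean $-\frac94\pm\frac1{12}$ if $x_1<2$, and $\frac{15}4\pm\frac1{12}$ if $x_1>2$. The map which solves the one-dimensional problem on each fibre is therefore decreasing on the first square and increasing on the second. It is neither of the two limits. So Theorem 3 of \citet{bonet} fails when their alternate KR map is chosen fibre by fibre, which is how we read its definition in the October 2021 version. Part 2 of their proof applies one-dimensional optimality to pairs of distinct fibres, for which it is not available.

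\paragraph{Ties}
Suppose that $\nu$ is invariant under all the reflections $J_s$. If $T$ is optimal for one of the quadratic problems, so is $J_sT$. By Theorem \ref{th:limit}, each of the $2^d$ maps $K^s$ is then a cluster point of optimal maps. The set $\mathcal S$ therefore cannot be replaced by a single sign in general.

\section{Discussion}

Degenerating the inner product makes the GW problem triangular, so the separable loss $\HW$ is not needed for this purpose. The two problems select their limits from the same finite family, by different rules, and share with classical OT the worst-case rate $\sqrt\eps$ for Lipschitz densities.

Some questions are not settled here. When there is a tie, we do not determine which admissible signs occur. For $\IGW$ with $\alpha<1$, we do not claim that the exponent is optimal. The first lower bound of Theorem \ref{th:sharp} concerns the worst case over $\Cl$, and a fixed smooth pair may converge faster. Finally, the GW loss built on squared distances has a linearization which is not bilinear, and is not covered by our method.

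\begin{thebibliography}{99}
\bibitem[Baptista et~al.(2024)]{condsim} R.~Baptista, A.-A.~Pooladian, M.~Brennan, Y.~Marzouk and J.~Niles-Weed. Conditional simulation via entropic optimal transport: toward non-parametric estimation of conditional Brenier maps. arXiv:2411.07154, 2024.
\bibitem[Baptista et~al.(2025)]{soft} R.~Baptista, F.~Hoffmann, M.~V.~H.~Nguyen and B.~Zhang. Knothe-Rosenblatt maps via soft-constrained optimal transport. arXiv:2511.04579, 2025.
\bibitem[Bonet et~al.(2021)]{bonet} C.~Bonet, N.~Courty, F.~Septier and L.~Drumetz. Subspace detours meet Gromov-Wasserstein. arXiv:2110.10932, 2021. Journal version, with T.~Vayer: \emph{Algorithms}, 14(12):366, 2021.
\bibitem[Bonnotte(2013)]{bonnotte} N.~Bonnotte. From Knothe's rearrangement to Brenier's optimal transport map. \emph{SIAM J. Math. Anal.}, 45(1):64--87, 2013.
\bibitem[Brenier(1991)]{brenier} Y.~Brenier. Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.}, 44(4):375--417, 1991.
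\bibitem[Carlier et~al.(2010)]{cgs} G.~Carlier, A.~Galichon and F.~Santambrogio. From Knothe's transport to Brenier's map and a continuation method for optimal transport. \emph{SIAM J. Math. Anal.}, 41(6):2554--2576, 2010.
\bibitem[Dumont et~al.(2025)]{dumont} T.~Dumont, T.~Lacombe and F.-X.~Vialard. On the existence of Monge maps for the Gromov-Wasserstein problem. \emph{Found. Comput. Math.}, 25, 2025. arXiv:2210.11945.
\bibitem[Ford(2026)]{ford} W.~Ford. Quantitative stability, coercivity and uniqueness of optimal transport plans. arXiv:2609.35574, 2026.
\bibitem[Gigli(2011)]{gigli} N.~Gigli. On H\"older continuity-in-time of the optimal transport map towards measures along a curve. \emph{Proc. Edinb. Math. Soc.}, 54(2):401--409, 2011.
\bibitem[M\'emoli(2011)]{memoli} F.~M\'emoli. Gromov-Wasserstein distances and the metric approach to object matching. \emph{Found. Comput. Math.}, 11(4):417--487, 2011.
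\bibitem[M\'erigot(2026)]{merigot} Q.~M\'erigot. Sharp stability of Brenier maps via quantitative regularity of potentials. Preprint, 2026.
\bibitem[Muzellec and Cuturi(2019)]{muzellec} B.~Muzellec and M.~Cuturi. Subspace detours: building transport plans that are optimal on subspace projections. \emph{NeurIPS}, 2019.
\bibitem[Ruan(2026)]{ruan} Y.~Ruan. Sharp conditioning and quantitative stability of optimal transport. arXiv:2610.07577, 2026.
\bibitem[Santambrogio(2015)]{santambrogio} F.~Santambrogio. \emph{Optimal Transport for Applied Mathematicians}. Birkh\"auser, 2015.
\bibitem[Vayer(2020)]{vayer} T.~Vayer. \emph{A contribution to optimal transport on incomparable spaces}. PhD thesis, arXiv:2011.04447, 2020.
\end{thebibliography}

\appendix

\section{Triangular limits}

We write $\|\cdot\|_\TV$ for the total variation norm, which is the $L^1$ norm for densities. We say that $\mu_n\to\mu$ \emph{strongly} in $\Pac$ if $\|\mu_n-\mu\|_\TV\to0$ and $|x|^2$ is uniformly integrable under the $\mu_n$. Three elementary facts are used repeatedly.

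\begin{itemize}
\item[(F1)] For any versions of the conditional laws,
\[
\int\|\tilde\mu_k(\cdot|a)-\mu_k(\cdot|a)\|_\TV\dd\tilde\mu^{<k}(a)\le2\|\tilde\mu-\mu\|_\TV .
\]
Indeed, the left side is $\|\tilde\mu^{\le k}-\tilde\mu^{<k}\otimes\mu_k\|_\TV\le\|\tilde\mu^{\le k}-\mu^{\le k}\|_\TV+\|\mu^{<k}-\tilde\mu^{<k}\|_\TV$.
\item[(F2)] If a matrix $P$ tends to $I$, then $P_\#\mu\to\mu$ strongly, by density of $C_c$ in $L^1$. If $\mu\in\Cl$, $\det P=1$ and $\|P-I\|\le\eta\le\frac12$, then $\|P_\#\mu-\mu\|_\TV\le C\eta^\alpha$. Indeed, $|f\circ P^{-1}-f|\le C\eta^\alpha$ outside a $C\eta$-neighbourhood of $\partial\Omega$.
\item[(F3)] If $\gamma$ maximizes $\int c(g(x),g'(y))\dd\gamma$ over $\Pi(\mu,\nu)$, then $(g,g')_\#\gamma$ maximizes the integral of $c$ over $\Pi(g_\#\mu,g'_\#\nu)$. Indeed, every element of the latter set lifts to $\Pi(\mu,\nu)$ by gluing.
\end{itemize}

\subsection{Recoupling one coordinate}

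The following competitors are those of the proof of Theorem \ref{th:cgs} in \citet[Theorem 2.23]{santambrogio}, taken with both orientations. Let $\gamma\in\Pi(\mu,\nu)$ and $k\le d$. Draw $(a,b)$ from the law of $(x_{<k},y_{<k})$ under $\gamma$, and an independent uniform variable $U$ on $[0,1]$. Set
\begin{equation}\label{eq:recouple}
z=Q_k^\mu(a,U),\qquad t=Q_k^\nu(b,\rho_\pm(U)),\qquad x_{\le k}=(a,z),\qquad y_{\le k}=(b,t).
\end{equation}
Draw the other coordinates from the conditional laws of $\mu$ given $x_{\le k}$ and of $\nu$ given $y_{\le k}$. The resulting plan $\gamma^{k,\pm}\in\Pi(\mu,\nu)$ gives $(x_{<k},y_{<k})$ the same law as $\gamma$ does. The construction always uses the marginals of the plan to which it is applied.

\begin{lemma}\label{lem:recouple}
\begin{enumerate}
\item There is $c_0=c_0(\mu,\nu)>0$ such that $M_{kk}(\gamma^{k,+})-M_{kk}(\gamma^{k,-})\ge c_0$ for every plan $\gamma$ whose marginals $\tilde\mu,\tilde\nu\in\Pac$ are within $1/8$ of $\mu,\nu$ in total variation. On $\Cl$, the constant $c_0$ depends only on $p$ and $L$.
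\item Let $\mu_n\to\mu$ and $\nu_n\to\nu$ strongly. Suppose that $\gamma_n\in\Pi(\mu_n,\nu_n)$ converges weakly to a plan under which $y_{<k}=K^s_{<k}(x)$. Then $M_{kk}(\gamma_n^{k,s_k})\to M_{kk}(\gamma^s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. For any Borel function $m$, the set $\{|x_k-m(x_{<k})|\le r\}$ meets $[-R,R]^p$ in volume at most $2r(2R)^{p-1}$. By tightness and absolute continuity, there is $r>0$ such that all these sets have $\mu$-measure at most $1/8$, and likewise for $\nu$. On $\Cl$, $r$ depends only on $p$ and $L$. Under $\tilde\mu$ and $\tilde\nu$, the measures of these sets are at most $1/4$.

Put $q=Q^{\tilde\mu}_k(a,\cdot)$ and $\bar q=Q_k^{\tilde\nu}(b,\cdot)$. By the symmetry $U\mapsto1-U$ and by monotonicity,
\begin{align*}
M_{kk}(\gamma^{k,+})-M_{kk}(\gamma^{k,-})&=\tfrac12\,\mathbb E\big[(q(U)-q(1-U))(\bar q(U)-\bar q(1-U))\big]\\
&\ge\tfrac12\,\mathbb E\big[|q(U)-q(\tfrac12)|\,|\bar q(U)-\bar q(\tfrac12)|\big].
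\end{align*}
Each of the last two factors exceeds $r$ with probability at least $3/4$. So $c_0=r^2/4$ works.

2. Consider the variables $(a,b,U,z,t)$ of \eqref{eq:recouple} for $\gamma_n^{k,s_k}$. Their laws are tight. We have $U=F_k^{\mu_n}(a,z)$, so $\mathbb E|U-F_k^\mu(a,z)|\to0$ by (F1). The law of $(a,z)$ converges in total variation, hence so does that of $(a,z,F^\mu_k(a,z))$. Under any weak limit point we therefore have $(a,z)\sim\mu^{\le k}$ and $U=F_k^\mu(a,z)$. In the same way $(b,t)\sim\nu^{\le k}$ and $\rho_{s_k}(U)=F_k^\nu(b,t)$, so that $t=Q_k^\nu(b,\rho_{s_k}(U))$. Since $b=K^s_{<k}(a)$, this gives $t=K_k^s(a,z)$. Uniform integrability yields the convergence of $\mathbb E[zt]$.
\end{proof}

The next lemma is Theorem \ref{th:cgs} with moving marginals. A version for compact supports is \citet[Theorem 3.4]{soft}.

\begin{lemma}\label{lem:moving}
Let $\mu_n\to\mu$ and $\nu_n\to\nu$ strongly in $\Pac(\R^d)$, and let $\gamma_n\in\Pi(\mu_n,\nu_n)$ solve $\W_{\lambda^n}$, where $\eps(\lambda^n)\to0$. Then $\gamma_n\to(Id,K)_\#\mu$ weakly.
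\end{lemma}

\begin{proof}
Pass to a subsequence with a weak limit $\gamma\in\Pi(\mu,\nu)$, and assume inductively that $y_{<k}=K_{<k}(x)$ under $\gamma$. Comparing $\gamma_n$ with $\gamma_n^{k,+}$ and dividing by $\lambda^n_k$ gives $M_{kk}(\gamma_n)\ge M_{kk}(\gamma_n^{k,+})-C\eps(\lambda^n)$. By Lemma \ref{lem:recouple}, $M_{kk}(\gamma)\ge\int x_kK_k\dd\mu$.

Under $\gamma$, the vectors $x_{<k}$ and $y_{<k}$ determine each other. Given them, the law of $(x_k,y_k)$ is thus a coupling of $\mu_k(\cdot|x_{<k})$ and $\nu_k(\cdot|y_{<k})$. Among these couplings, the monotone one is the unique maximizer of the mean of $x_ky_k$. The inequality above therefore forces $y_k=K_k(x)$ almost surely.
\end{proof}

\subsection{Proof of Proposition \ref{prop:maps}}\label{app:maps}

Let $A=(w_iw_jN_{ij}(\gamma))_{i,j}$, which has the same rank $r$ as $N(\gamma)$. Suppose that $r<d$. There are invertible linear changes of coordinates $x\mapsto\tilde x$ and $y\mapsto\tilde y$ such that $c_\gamma=\sum_{j\le r}\tilde x_j\tilde y_j$. For $\HW$, take a common permutation of the first $d$ coordinates followed by a rescaling. In both problems, $\int\tilde x_{r+1}\tilde y_{r+1}\dd\gamma'$ is then a function of $N(\gamma')$.

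Recouple the coordinate $r+1$ in the new variables. This gives $\gamma^+,\gamma^-\in\Pi(\mu,\nu)$ with $\int c_\gamma\dd\gamma^\pm=\int c_\gamma\dd\gamma$. By \eqref{eq:opt}, $N(\gamma^+)=N(\gamma)=N(\gamma^-)$. This contradicts the first item of Lemma \ref{lem:recouple}, applied to the laws of $\tilde x$ and $\tilde y$.

So $r=d$, and the law of $A^Tx$ belongs to $\Pac(\R^d)$. Since $c_\gamma=\langle A^Tx,y\rangle$, (F3) and Brenier's theorem show that $y$ is a function of $A^Tx$ under $\gamma$. \qed

\subsection{Reduction to a separable cost}

\begin{lemma}\label{lem:pivot}
There are $c,C,\eps_0>0$, depending only on $\mu$ and $\nu$, and only on $(p,\alpha,L)$ for measures in $\Cl$, such that the following holds. Let $\eps=\eps(\lambda)\le\eps_0$ and let $\gamma$ solve $\IGW_\lambda$ or $\HW_\lambda$. Then the pivots $\sigma_1,\dots,\sigma_d$ of $N(\gamma)$, that is, the ratios of its consecutive leading principal minors, satisfy $c\le|\sigma_k|\le C$. Moreover,
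\begin{equation}\label{eq:sep}
c_\gamma(x,y)=\sum_{j=1}^dw_j^2\sigma_j(Px)_j(P'y)_j,
\end{equation}
where $P,P'$ are unit upper triangular and $\|P-I\|+\|P'-I\|\le C\eps$. For $\HW$, both are the identity.
\end{lemma}

\begin{proof}
Gaussian elimination starts from $N^1=N(\gamma)$ and sets, as long as $\sigma_j\neq0$,
\[
\sigma_j=N^j_{jj},\qquad \ell^j=N^je_j/\sigma_j,\qquad m^j=(N^j)^Te_j/\sigma_j,\qquad N^{j+1}=N^j-\sigma_j\ell^j(m^j)^T .
\]
The first $j-1$ rows and columns of $N^j$ vanish. Define
\begin{equation}\label{eq:shear}
\tilde x_j=\sum_{i\ge j}\frac{w_i}{w_j}\ell^j_ix_i,\qquad\tilde y_j=\sum_{i\ge j}\frac{w_i}{w_j}m^j_iy_i .
\end{equation}

Let $k\le d$, and assume that $|\sigma_j|\ge c$ for $j<k$. The entries of $N^1$ are bounded in terms of second moments, so $N^k$ and the vectors $\ell^j,m^j$ with $j<k$ are bounded. Let $P_k$ and $P_k'$ be the linear maps which replace $x_j$ and $y_j$ by $\tilde x_j$ and $\tilde y_j$ for $j<k$, and keep the other coordinates. For $\HW$ they are the identity, as $N^1$ is diagonal. For $\IGW$ they are unit upper triangular and $C\eps$-close to the identity, as $w_i/w_j\le\eps$ for $i>j$.

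In both problems, $w_iw_j\le\eps w_k^2$ for every nonzero entry $N^k_{ij}$ other than $N^k_{kk}$. Hence
\begin{equation}\label{eq:partial}
c_\gamma(x,y)=\sum_{j<k}w_j^2\sigma_j\tilde x_j\tilde y_j+w_k^2\big(\sigma_kx_ky_k+O(\eps|x||y|)\big).
\end{equation}
Recouple the $k$-th coordinate of $(P_k,P_k')_\#\gamma$, and pull the two plans back to $\gamma^\pm\in\Pi(\mu,\nu)$. Put
\[
\delta_k^\pm=M_{kk}(\gamma^\pm)-M_{kk}(\gamma).
\]
The sum in \eqref{eq:partial} has the same integral under $\gamma^\pm$ and $\gamma$. Keeping only the term $(k,k)$ of the quadratic part of \eqref{eq:opt}, we get $2\sigma_k\delta_k^\pm+(\delta_k^\pm)^2\le C\eps$, that is,
\begin{equation}\label{eq:key}
(\sigma_k+\delta_k^\pm)^2\le\sigma_k^2+C\eps .
\end{equation}
The maps $P_k,P'_k$ do not change $x_k,y_k$. So (F2) and Lemma \ref{lem:recouple} give $\delta_k^+-\delta_k^-\ge c_0$ for small $\eps$. One of the two numbers $|\sigma_k+\delta_k^\pm|$ is then at least $c_0/2$, and \eqref{eq:key} gives $|\sigma_k|\ge c_0/4$ for small $\eps$. This completes the induction, with $c=c_0/4$.

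Finally $N^{d+1}=0$, which gives \eqref{eq:sep} with $P=P_{d+1}$ and $P'=P'_{d+1}$.
\end{proof}

Let $s_j$ be the sign of $\sigma_j$ and let $\lambda'_j=w_j^2|\sigma_j|$, for $j\le d$. By \eqref{eq:sep} and (F3),
\begin{equation}\label{eq:reduction}
\text{the law of }\big((Px)_{\le d},J_sP'y\big)\text{ under }\gamma\text{ solves }\W_{\lambda'}\text{ between its marginals, and }\eps(\lambda')\le C\eps .
\end{equation}

\subsection{Proof of Theorem \ref{th:limit}}\label{app:limit}

Let $\gamma_n=(Id,T_n)_\#\mu$ be optimal for weights $\lambda^n$ with $\eps(\lambda^n)\to0$. It is enough to find a subsequence along which $T_n\to K^s$ with $s\in\mathcal S$. We may assume that $\gamma_n$ converges weakly, and that the vector $s$ of signs of the pivots does not depend on $n$.

\proofpart{1}{Convergence}
By (F2), the marginals in \eqref{eq:reduction} converge strongly to $\mu^{\le d}$ and $(J_s)_\#\nu$. The KR map between these is $J_sK^s$, so Lemma \ref{lem:moving} gives $\gamma_n\to\gamma^s$. Thus $\int\langle g,T_n\rangle\dd\mu\to\int\langle g,K^s\rangle\dd\mu$ for every bounded continuous $g$. The maps $T_n$ and $K^s$ all push $\mu$ to $\nu$, so they have the same $L^2(\mu)$ norm. Hence $T_n\to K^s$ weakly, and then strongly, in $L^2(\mu)$.

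\proofpart{2}{The sign is admissible}
Since $N(\gamma_n)\to N(\gamma^s)$, Lemma \ref{lem:pivot} shows that every $D_k(s)$ is nonzero. The $k$-th pivot of $N(\gamma_n)$ therefore tends to $\sigma=D_k(s)/D_{k-1}(s)$, where $D_0=1$. Let $s'$ be $s$ with its $k$-th sign flipped. Apply the second item of Lemma \ref{lem:recouple} to $(P_k,P_k')_\#\gamma_n$ and $s'$. It shows that $\delta_k^{s_k'}$ tends to $\delta=M_{kk}(\gamma^{s'})-M_{kk}(\gamma^s)$. By \eqref{eq:key}, $|\sigma+\delta|\le|\sigma|$.

The leading $k\times k$ blocks of $M(\gamma^s)$ and $M(\gamma^{s'})$ differ only in the entry $(k,k)$. Indeed $K^s_{<k}=K^{s'}_{<k}$, and $K_k^s$, $K_k^{s'}$ have the same conditional mean given $x_{<k}$, namely the mean of $\nu_k(\cdot|K^s_{<k}(x))$. Hence $D_k(s')=D_{k-1}(s)(\sigma+\delta)$, and $|D_k(s')|\le|D_k(s)|$. \qed

\section{Rates}

In this appendix, $C$ denotes constants which depend only on $p$, $\alpha$ and $L$.

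\subsection{Coercivity in $L^1$}

If $g:\R\to\R$ is convex and $\Lambda$-Lipschitz, its second differences are nonnegative and
\begin{equation}\label{eq:second}
\int_\R\big(g(t+r)-2g(t)+g(t-r)\big)\dd t=r^2\big(g'(+\infty)-g'(-\infty)\big)\le2\Lambda r^2 .
\end{equation}
The next lemma is an anisotropic $L^1$ variant of a coercivity estimate of \citet{merigot}; see also \citet{ford} and \citet{ruan}. We give a proof because the dependence on the weights matters.

\begin{lemma}\label{lem:coercive}
Let $\mu,\nu$ be probability measures on $[-L,L]^m$, $m\le p$, with densities at most $L$, and let $T$ be the optimal map of $\W_\lambda$. For $\pi\in\Pi(\mu,\nu)$, put $G=\int\langle x,T(x)\rangle_\lambda\dd\mu-\int\langle x,y\rangle_\lambda\dd\pi$. Then
\[
\int|y_j-T_j(x)|\dd\pi\le C\sqrt{G/\lambda_j},\qquad1\le j\le m .
\]
\end{lemma}

\begin{proof}
By duality, there is a continuous $v$ on $\operatorname{supp}\nu$ with the following property. Let $u(x)=\max_{y\in\operatorname{supp}\nu}(\langle x,y\rangle_\lambda-v(y))$ for $x\in\R^m$. Then $\Gamma(x,y)=u(x)+v(y)-\langle x,y\rangle_\lambda\ge0$ vanishes at $y=T(x)$ for $\mu$-almost every $x$. In particular $\int\Gamma\dd\pi=G$. The function $u$ is convex, and $L\lambda_j$-Lipschitz in $x_j$.

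For $r>0$, the inequalities $\Gamma(x\pm re_j,y)\ge0$ read
\[
u(x)-u(x-re_j)-\Gamma(x,y)\le r\lambda_jy_j\le u(x+re_j)-u(x)+\Gamma(x,y).
\]
Using them for $y$ and for $T(x)$ gives
\[
r\lambda_j|y_j-T_j(x)|\le\Gamma(x,y)+u(x+re_j)-2u(x)+u(x-re_j).
\]
Integrate against $\pi$, bound the density of $\mu$ by $L$, and use \eqref{eq:second} on the lines parallel to $e_j$. We obtain $\int|y_j-T_j(x)|\dd\pi\le G/(r\lambda_j)+Cr$, and it remains to optimize in $r$.
\end{proof}

\subsection{Adding one coordinate at a time}

Call $\mu\in\Pac(\R^d)$ \emph{$(\alpha,L)$-regular} if each $\mu_k(\cdot|a)$ has a version, defined for all $a\in\R^{k-1}$ and carried by $[-L,L]$, such that both $H=F_k^\mu$ and $H=Q^\mu_k$ satisfy
\[
|H(a,z)-H(a',z')|\le L\big(|a-a'|^\alpha+|z-z'|\big).
\]
Here quantile functions are extended to $[0,1]$ by continuity.

Measures of $\Cl$ are $(\alpha,C)$-regular. Indeed, the sides of $\Omega$ have length at least $1/C$, because $f\le L$. For $a\in I_1\times\dots\times I_{k-1}$, the conditional density thus lies in $[1/C,C]$ on $I_k$ and is $\alpha$-H\"older in $a$. This gives the bound for $F=F_k^\mu$. For $Q=Q_k^\mu$, it follows that
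\[
|Q(a,u)-Q(a',u')|\le C\,|u-F(a,Q(a',u'))|\le C\big(|u-u'|+|a-a'|^\alpha\big).
\]
For other values of $a$, compose with the nearest-point projection onto $I_1\times\dots\times I_{k-1}$.

For regular $\mu$ and $\nu$, put $R_k(a,b,z)=Q_k^\nu(b,F_k^\mu(a,z))$. We use the version of the KR map defined everywhere by $K_k(x)=R_k(x_{<k},K_{<k}(x),x_k)$. It is bounded and, by induction, $K_k$ is $\alpha^{k-1}$-H\"older with constant $C$.

\begin{proposition}\label{prop:step}
Let $\mu,\nu$ be $(\alpha,L)$-regular on $\R^d$, and let $\eps(\lambda)\le\eps\le1$. Let $\tilde\mu,\tilde\nu$ be probability measures on $[-L,L]^d$ with densities at most $L$, such that
\[
\|\tilde\mu-\mu\|_\TV+\|\tilde\nu-\nu\|_\TV\le L\eps^\alpha,\qquad W_1(\tilde\mu,\mu)+W_1(\tilde\nu,\nu)\le L\eps,
\]
where $W_1$ is the $1$-Wasserstein distance. Let $T^{(k)}$ be the optimal map from $\tilde\mu^{\le k}$ to $\tilde\nu^{\le k}$ for the weights $\lambda_1,\dots,\lambda_k$, seen as a function of $x$. Then, for $2\le k\le d$,
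\begin{align}
\|T^{(k)}_{<k}-T^{(k-1)}\|_{L^1(\tilde\mu)}&\le C\eps^{(1+\alpha)/2},\label{eq:stepa}\\
\|T^{(k)}_k-R_k(x_{<k},T^{(k-1)},x_k)\|_{L^2(\tilde\mu)}&\le C\eps^{\alpha/2},\label{eq:stepb}\\
\|T^{(k)}-K_{\le k}\|_{L^2(\tilde\mu)}&\le C\eps^{\alpha^{k-1}/2}.\label{eq:stepc}
\end{align}
\end{proposition}

\begin{proof}
Fix $k$, and write $x_{\le k}=(a,z)$, $y_{\le k}=(b,t)$, $T=T^{(k-1)}$ and $R=R_k$. Let $\gamma$ be the plan of $T^{(k)}$. Let $\bar\gamma\in\Pi(\tilde\mu^{\le k},\tilde\nu^{\le k})$ be the plan given by
\[
a\sim\tilde\mu^{<k},\qquad b=T(a),\qquad z=Q_k^{\tilde\mu}(a,U),\qquad t=Q_k^{\tilde\nu}(b,U),
\]
where $U$ is uniform and independent of $a$.

\proofpart{1}{Potentials on the fibres}
Let $h=\sqrt\eps$, and let $R^h$ be the convolution of $R$, in the variables $(a,b)$, with a standard nonnegative mollifier at scale $h$. Like $R$, it is bounded by $L$, and it is nondecreasing and $\beta$-Lipschitz in $z$, where $\beta=L^2\ge1$. As $R$ is $\alpha$-H\"older in $(a,b)$, the function $R^h$ is $Ch^{\alpha-1}$-Lipschitz in $(a,b)$, and $|R^h-R|\le\delta/2$ with $\delta=Ch^\alpha$. Define
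\begin{gather*}
\phi(a,b,z)=\int_0^zR^h(a,b,r)\dd r,\qquad\psi(a,b,t)=\max_{|r|\le3L}\big(rt-\phi(a,b,r)\big),\\
B(a,b,z,t)=\phi(a,b,z)+\psi(a,b,t)-zt .
\end{gather*}
The function $\psi$ is $Ch^{\alpha-1}$-Lipschitz in $(a,b)$, and convex and $3L$-Lipschitz in $t\in\R$.

Fix $a,b$ and $|z|\le L$, and drop them from the notation. Let $t_0=R^h(a,b,z)$. The function $B(t)$ is convex, nonnegative and $4L$-Lipschitz on $\R$, and $B(t_0)=0$. For $|t|\le L$, the point $r=z+(t-t_0)/\beta$ satisfies $|r|\le3L$, and $\phi(r)\le\phi(z)+t_0(r-z)+\beta(r-z)^2/2$. This gives the usual lower bound for Lipschitz maps (compare Ambrosio's argument in \citealp{gigli}):
\begin{equation}\label{eq:Blow}
B(t)\ge(t-t_0)^2/(2\beta).
\end{equation}
With $\xi=|t-R(a,b,z)|$, we also claim that
\begin{equation}\label{eq:Bup}
B(t)\le8L\xi+\big[\psi(t+2\delta)-2\psi(t)+\psi(t-2\delta)\big].
\end{equation}
If $\xi>\delta/2$, then $|t-t_0|\le2\xi$ and $B(t)\le8L\xi$. Otherwise $|t-t_0|\le\delta$. By convexity, one of the two values $B(t\pm2\delta)$ is then at least $3B(t)$, and the other is nonnegative. The bracket, which is also the second difference of $B$, is thus at least $B(t)$.

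\proofpart{2}{The competitor}
Under $\bar\gamma$ we have $U=F_k^{\tilde\mu}(a,z)$, so
\[
\xi\le|Q_k^{\tilde\nu}(b,U)-Q_k^\nu(b,U)|+L\,|F_k^{\tilde\mu}(a,z)-F_k^\mu(a,z)| .
\]
Given $b$, the first term has mean $\int_{-L}^L|F_k^{\tilde\nu}(b,r)-F_k^\nu(b,r)|\dd r$. So (F1) gives $\int\xi\dd\bar\gamma\le C\eps^\alpha$. Since $a=T^{-1}(b)$, the bracket in \eqref{eq:Bup} is a function of $(b,t)$. This pair has a bounded density and bounded support, so \eqref{eq:second} bounds the mean of the bracket by $C\delta^2$. Therefore
\begin{equation}\label{eq:competitor}
\int B\dd\bar\gamma\le C\eps^\alpha .
\end{equation}

\proofpart{3}{Comparison}
Put
\[
g=\frac1{\lambda_k}\int\langle a,b\rangle_\lambda\dd(\bar\gamma-\gamma)\ge0,\qquad\Delta=\int\big(|b-T(a)|+|a-T^{-1}(b)|\big)\dd\gamma .
\]
Apply Lemma \ref{lem:coercive} to the law of $(a,b)$ under $\gamma$, once for $T$ and once for $T^{-1}$. The gap is $\lambda_kg$ both times, and $\lambda_k/\lambda_j\le\eps$ for $j<k$. Hence
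\begin{equation}\label{eq:Delta}
\Delta\le C\sqrt{\eps g}.
\end{equation}
Now let
\[
H=\phi(a,T(a),z)+\psi(T^{-1}(b),b,t)-zt .
\]
The first term depends only on $(a,z)$, and the second only on $(b,t)$. As $\gamma$ is optimal and has the same marginals as $\bar\gamma$,
\[
g\le\int zt\dd(\gamma-\bar\gamma)=\int H\dd\bar\gamma-\int H\dd\gamma .
\]
Under $\bar\gamma$ we have $H=B$. Under $\gamma$, the Lipschitz bound on $\psi$ gives
\[
H\ge B(a,T(a),z,t)-Ch^{\alpha-1}\big(|b-T(a)|+|a-T^{-1}(b)|\big).
\]
Together with \eqref{eq:Blow}, \eqref{eq:competitor} and \eqref{eq:Delta}, this yields
\[
g+\frac1{2\beta}\int\big(t-R^h(a,T(a),z)\big)^2\dd\gamma\le C\eps^\alpha+Ch^{\alpha-1}\Delta\le C\eps^\alpha+C\eps^{\alpha/2}\sqrt g .
\]
By Young's inequality, both terms on the left are at most $C\eps^\alpha$. Then \eqref{eq:Delta} gives \eqref{eq:stepa}, and $|R^h-R|\le C\eps^{\alpha/2}$ gives \eqref{eq:stepb}.

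\proofpart{4}{Induction}
Let $E_k=\|T^{(k)}-K_{\le k}\|_{L^2(\tilde\mu)}$. The map $K_1$ is $\beta$-Lipschitz and $K_1\circ Q_1^\mu=Q_1^\nu$, so
\[
\|T^{(1)}-K_1\|_{L^1(\tilde\mu)}=\int_0^1|Q_1^{\tilde\nu}-K_1\circ Q_1^{\tilde\mu}|\dd u\le W_1(\tilde\nu,\nu)+\beta W_1(\tilde\mu,\mu)\le C\eps .
\]
All the maps are bounded, so $E_1\le C\sqrt\eps$. For the same reason, \eqref{eq:stepa} gives
\[
\|T^{(k)}_{<k}-T^{(k-1)}\|_{L^2(\tilde\mu)}\le C\eps^{(1+\alpha)/4}\le C\eps^{\alpha/2}.
\]
Finally, $|R_k(x_{<k},T^{(k-1)},x_k)-K_k|\le L|T^{(k-1)}-K_{<k}|^\alpha$. With \eqref{eq:stepb} and Jensen's inequality, we get $E_k\le C\eps^{\alpha/2}+E_{k-1}+LE_{k-1}^\alpha$. This proves \eqref{eq:stepc} by induction.
\end{proof}

\subsection{Proof of Theorem \ref{th:rate}}\label{app:rate}

Since the maps are bounded, we may assume that $\eps=\eps(\lambda)$ is smaller than a constant depending on $(p,\alpha,L)$. For $\W_\lambda$, the result is \eqref{eq:stepc} with $k=d$, $\tilde\mu=\mu$ and $\tilde\nu=\nu$.

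For $\IGW_\lambda$ and $\HW_\lambda$, take $P$, $P'$, $s$ and $\lambda'$ as in \eqref{eq:reduction}. Apply Proposition \ref{prop:step} with the weights $\lambda'$, the regular measures $\mu^{\le d}$ and $(J_s)_\#\nu$, and
\[
\tilde\mu=(P_\#\mu)^{\le d},\qquad\tilde\nu=(J_sP')_\#\nu .
\]
Its hypotheses hold with $C\eps$ and $C$ in place of $\eps$ and $L$. This follows from (F2), since $P$ and $P'$ preserve volume and move the points of the supports by at most $C\eps$. Let $\bar K$ be the $\alpha^{d-1}$-H\"older version of the KR map $J_sK^s$. By \eqref{eq:reduction} and \eqref{eq:stepc},
\[
\big\|J_sP'T(x)-\bar K((Px)_{\le d})\big\|_{L^2(\mu)}\le C\eps^{\alpha^{d-1}/2}.
\]
Replacing $P'$ by $I$ costs $C\eps$, and replacing $P$ by $I$ costs $C\eps^{\alpha^{d-1}}$. This proves \eqref{eq:rate}. The finitely many maps $K^s$ are distinct, so Theorem \ref{th:limit} forces $s\in\mathcal S$ for small $\eps$. \qed

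\subsection{Proof of Theorem \ref{th:sharp}}\label{app:sharp}

\proofpart{1}{The measures of the first item}
The source will oscillate in $x_1$ so fast that the optimal map removes the oscillation by moving $x_1$, whereas $K$ removes it by moving $x_2$. The target will then amplify this discrepancy at each further coordinate.

Fix $\kappa\in(0,1)$, to be chosen later. The constants $C$ and $c_1$ below do not depend on it. Let $h=1/\lceil1/(\kappa\sqrt\eps)\rceil$, so that $\kappa\sqrt\eps/2\le h\le\kappa\sqrt\eps$. Let $h_k=h^{\alpha^{k-1}}$, and take $\eps$ so small that $h_d\le1/2$. Let $\mu$ have the density
\[
1+h_2\cos(2\pi x_1/h)\cos(\pi x_2)\qquad\text{on }[0,1]^d .
\]
For $k\ge3$, let $\theta_k(z)=h_k\cos(z/h_{k-1}-\omega_k)$, with phases $\omega_k\in\{0,\pi/2\}$ chosen below. Define
\[
V_1(x)=x_1,\qquad V_2(x)=x_2,\qquad V_k(x)=x_k+\theta_k(V_{k-1}(x))\,x_k(1-x_k),
\]
and let $\nu$ be the image under $V$ of the uniform measure on $[0,1]^d$.

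We have $|\theta_k|\le1/2$ and $|\theta_k(z)-\theta_k(z')|\le2|z-z'|^\alpha$. For $k\ge3$, the conditional density of $y_k$ is a fixed smooth positive function of $(\theta_k(y_{k-1}),y_k)\in[-\frac12,\frac12]\times[0,1]$. Hence $\mu,\nu\in\Cl(\R^d)$ with $L$ depending only on $d$. The KR map is
\[
K_1=x_1,\qquad K_2=x_2+\frac{h_2}\pi\cos(2\pi x_1/h)\sin(\pi x_2),\qquad K_k=x_k+\theta_k(K_{k-1})\,x_k(1-x_k).
\]

Put $\zeta_k=\|K_k-V_k\|_{L^1(\mu)}/h_k$. Then $\zeta_2\ge2/\pi^3$, and $|K_k-V_k|\le h_k$ for all $k$. For $|v-v'|\le1$,
\[
|\cos v-\cos v'|+|\sin v-\sin v'|\ge|v-v'|/2 .
\]
Apply this with $v=K_{k-1}/h_{k-1}$ and $v'=V_{k-1}/h_{k-1}$. For $k\ge3$, the factor $x_k(1-x_k)$ is independent of $x_{<k}$ and has mean $1/6$. So one of the two choices of $\omega_k$ gives $\zeta_k\ge\zeta_{k-1}/24$. Making these choices in turn, we obtain
\begin{equation}\label{eq:far}
\|K_k-V_k\|_{L^1(\mu)}\ge c_1h_k\qquad\text{for }2\le k\le d,\text{ with }c_1=c_1(d)>0 .
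\end{equation}

\proofpart{2}{The optimal maps are close to $V$}
Every plan has $M_{kk}\ge0$. By Lemma \ref{lem:recouple}, $M_{kk}(\gamma^s)$ is strictly larger for $s_k=+$ than for $s_k=-$. So $\mathcal S=\{(+,\dots,+)\}$ for $\HW$. By Lemma \ref{lem:pivot} and \eqref{eq:reduction}, an optimal map $T$ of $\HW_\lambda$ solves $\W_{\lambda'}$ for weights such that $\eps/C\le\lambda'_{k+1}/\lambda'_k\le C\eps$. It thus suffices to treat $\W_{\lambda'}$ for such weights. We use Proposition \ref{prop:step} with $\tilde\mu=\mu$ and $\tilde\nu=\nu$, so that $T=T^{(d)}$.

The map
\[
(x_1,x_2)\mapsto\Big(x_1+\frac{hh_2}{2\pi}\sin(2\pi x_1/h)\cos(\pi x_2),\ x_2\Big)
\]
pushes $\mu^{\le2}$ to $\nu^{\le2}$ at a cost of at most $\lambda_1'h^2h_2^2$. By optimality of $T^{(2)}$,
\[
\|T^{(2)}_2-V_2\|_{L^2(\mu)}\le Chh_2/\sqrt\eps\le C\kappa h_2 .
\]

If $\alpha=1$, then \eqref{eq:stepa} gives $\|T_2-T_2^{(2)}\|_{L^1(\mu)}\le C\eps$. With \eqref{eq:far}, we get $\|T_2-K_2\|_{L^1(\mu)}\ge(c_1-C\kappa)h-C\eps$. This is at least $c\sqrt\eps$ if $\kappa$, and then $\eps$, are small.

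If $\alpha<1$, put $\eta_k=\|T_k^{(k)}-V_k\|_{L^1(\mu)}/h_k$, so that $\eta_2\le C\kappa$. For $k\ge3$, we have $R_k(a,b,z)=z+\theta_k(b_{k-1})z(1-z)$ on the unit cube, and $h_k=h_{k-1}^\alpha$. So \eqref{eq:stepb} and Jensen's inequality give
\[
\eta_k\le2\eta_{k-1}^\alpha+C\eps^{\alpha/2}/h_k .
\]
For fixed $\kappa$, the last term tends to $0$ with $\eps$, because $\alpha^{k-1}<\alpha$. Taking $\kappa$, and then $\eps$, small therefore gives $\eta_d\le c_1/2$. By \eqref{eq:far},
\[
\|T_d-K_d\|_{L^1(\mu)}\ge c_1h_d/2\ge c\,\eps^{\alpha^{d-1}/2}.
\]

\proofpart{3}{The second item}
Here $D_1(s)$ equals $1/3$ if $s_1=+$ and $1/6$ otherwise, so admissible signs have $s_1=+$. For every $s$, we have $K_2^s=20+s_2x_2$. Let $\gamma=(Id,T)_\#\mu$ be optimal. By Theorem \ref{th:limit}, uniformly in the choice of $\gamma$ as $\eps\to0$,
\[
M_{11}(\gamma)\to\tfrac13,\qquad M_{12}(\gamma)\to10,\qquad M_{21}(\gamma)\to0,\qquad|M_{22}(\gamma)|\to\tfrac1{12}.
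\]
Thus $\sigma_1\to1/3$ and $|\sigma_2|\to1/12$. By \eqref{eq:shear}, $\tilde x_1=x_1+o(\eps)$ and $\tilde y_1=y_1+30\eps y_2+o(\eps)$, uniformly on the supports. Introduce
\[
z=x_1/\eps,\qquad t=y_1/\eps+30\big(y_2-\tfrac{39}2\big).
\]
The plan $\gamma$ is optimal for the cost \eqref{eq:sep}. So any two points $(x,y)$, $(x',y')$ of its support satisfy $\sum_j\lambda_j^2\sigma_j(\tilde x'_j-\tilde x_j)(\tilde y'_j-\tilde y_j)\ge0$. After division by $\eps^2\sigma_1$, this gives
\[
\big(z'-z+o(1)\big)\big(t'-t+o(1)\big)\ge-\tfrac14-o(1).
\]
For small $\eps$, it is therefore impossible to have both $z'-z\ge1$ and $t'-t\le-1$.

Suppose that a point of the support has $x_1\le\eps$ and $y_2\ge20$, so that $z\le1$ and $t\ge15$. Then every point of the support with $t'\le14$ has $z'<2$. This is impossible, since
\[
\nu(t\le14)=\frac12\cdot14\eps\cdot\frac{14}{30}=\frac{49}{15}\,\eps>2\eps=\mu(z<2).
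\]
Hence $T_2<20$ almost everywhere on $\{x_1\le\eps\}$. For every $s$, we have $K_2^s\ge20+\frac14$ on a part of this strip of $\mu$-measure $\eps/4$. So $\|T-K^s\|^2_{L^2(\mu)}\ge\eps/64$. \qed

\end{document}
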